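# Three Points Suffice: Scoring Rules for Linear Properties on Nonconvex Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy and Frongillo proved that a proper scoring rule for a linear property is a Bregman score, under a differentiability condition. Frongillo and Kash removed that condition for convex families of distributions. We treat families that are not convex. First, with no continuity or differentiability assumption, properness on mixtures of three components with fixed weights forces the Bregman form. In particular, a score on $\mathbb{R}^k$ that is maximized by the sample mean on all samples of size three is a Bregman score, and size two is insufficient in every dimension. Second, we characterize the continuous proper scores on every translation-invariant family of compactly supported distributions that contains the two-point distributions of one fixed weight. This includes the symmetric distributions, and it decides exactly which of these families force the Bregman form.

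## 1. Introduction

A loss function is usually chosen for what its minimizer reports. Squared loss reports a mean and absolute loss a median. In the language of elicitation, the quantity to be reported is a *property* $\Gamma(P)$ of the distribution $P$, a negated loss is a *scoring rule*, and the rule is *proper* if the report $\Gamma(P)$ maximizes the expected score. The basic case is that of a *linear* property, $\Gamma(P)=\int\rho\,dP$. For this case Abernethy and Frongillo (2012, Theorems 11 and 12) showed that proper scoring rules satisfying a differentiability condition are given by Bregman divergences.

Their theorem assumes properness under every distribution. A learner often needs much less. The loss may be applied only to batches of a fixed size, the data may come from a parametric model, or the noise may be known to be symmetric. None of these families is closed under mixing. Does restricting the family make new losses available, and if so, which ones?

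We show that batches of size three already leave only the Bregman scores, as do some finite-dimensional parametric families. Symmetric noise leaves a much larger class, which we determine as a case of a general classification.

## 2. Previous Work and a Discussion of Results

### 2.1. Convex Families

The Bregman characterization goes back to Savage (1971). Versions under smoothness assumptions were given by Banerjee, Guo and Wang (2005) and Gneiting (2011). Abernethy and Frongillo (2012) require differentiability only at truthful reports. The strongest result we know is that of Frongillo and Kash (2015), which needs no differentiability and applies to convex families. Osband's principle, in the form of Fissler and Ziegel (2016), assumes both convexity and differentiability. The general theory of Frongillo and Kash (2021) permits nonconvex families, but it represents a score by a convex function of the entire distribution, which need not be a function of $\Gamma$.

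Carathéodory's theorem gives one easy reduction. If $\Gamma$ takes values in $\mathbb{R}^k$, every finitely supported distribution is a mixture of distributions with the same value of $\Gamma$ and at most $k+1$ atoms. The number of atoms grows with the dimension, however, and all weights must be allowed.

### 2.2. Gauss's Principle

A parallel literature asks when the sample mean is a maximum likelihood estimator. Among location families the answer is the Gaussians; see Teicher (1961), Stadje (1993) and Azzalini and Genton (2007), the last of whom use a single sample size $n\ge3$. Duerinckx, Ley and Swan (2014) study the sample sizes needed for other group families. Without invariance, Poincaré's answer is the exponential families; see Campbell (1970) and Bondesson (1997).

The role of the number three, and the reduction to Cauchy's equation, come from this literature. To our knowledge, its results assume either invariance under a group or regularity of the likelihood.

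### 2.3. Symmetric Distributions

Even convex functions of the residual are proper losses for a center of symmetry, a fact basic to robust estimation (Huber, 1964). So are Bregman losses and losses for the median, as Dimitriadis, Fissler and Ziegel (2024) note when explaining why the usual characterizations need convex and rich families. We know of no earlier description of the whole class.

### 2.4. Nonconvex Families and Our Results

Theorems 7 and 8 derive the Bregman form from properness on three-component mixtures, in any dimension and with no regularity in the report. Convex families are a special case. Theorem 13 classifies proper scores on a large collection of translation-invariant families, and Theorem 15 determines which of these force the Bregman form.

Like the Bregman representation of Abernethy and Frongillo, ours concerns reports in the relative interior of the range. We take expected scores there to be finite. The necessity half of Theorem 13 holds for locally bounded Borel scores, while its sufficiency half and Theorem 15 concern continuous scores.

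Several ingredients are borrowed. Adding two incentive constraints and subdividing a segment are standard in mechanism design (Rochet, 1987; Archer and Kleinberg, 2014). Equation (9) below is the system of John (1938), which for functions homogeneous of degree two also appears as the dual flatness condition of Shen (2006). Approximation by averaged translates follows Pogorelov's (1979) approach to Hilbert's fourth problem.

## 3. Definitions

Fix a measurable space $\Omega$ and a measurable map $\rho:\Omega\to\mathbb{R}^k$. All distributions below integrate $\rho$, and $\Gamma(\mu)=\int\rho\,d\mu$. Let $\mathcal P$ be a family of distributions and $U\subseteq\mathbb{R}^k$ a convex set of reports.

**Definition 1** *A* scoring rule *assigns to each $r\in U$ a measurable function $s[r]:\Omega\to\mathbb{R}$, integrable under each member of $\mathcal P$. Write $s[r](\mu)=\int s[r]\,d\mu$. The rule is* proper on $\mathcal P$ *if*
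$$s[r](P)\le s[\Gamma(P)](P)$$
*for all $r\in U$ and all $P\in\mathcal P$ with $\Gamma(P)\in U$. It is* strictly proper *if equality requires $r=\Gamma(P)$.*

**Definition 2** *A* Bregman score *has the form $s[r](\omega)=f(r)+df_r\cdot(\rho(\omega)-r)$, where $f:U\to\mathbb{R}$ is convex and $df_r$ is a subgradient of $f$ at $r$. Two rules are* equivalent *if their difference depends only on $\omega$.*

Our first families are built by mixing a few members of a model.

**Definition 3** *A* model *is a nonempty set $\mathcal M$ of distributions such that $K=\Gamma(\mathcal M)$ is convex and there is a Markov kernel $x\mapsto\kappa_x\in\mathcal M$ on $U=\operatorname{relint}K$ with $\Gamma(\kappa_x)=x$. Let $W$ be a nonempty set of finite probability vectors, each having at least three entries, all positive. Put*
$$\mathcal P(\mathcal M,W)=\Big\{\sum_i w_i\mu_i:\ w\in W,\ \mu_i\in\mathcal M\Big\}.$$

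Components may repeat, so $\mathcal M\subseteq\mathcal P(\mathcal M,W)$. The set $W$ may consist of a single vector, such as $(\frac13,\frac13,\frac13)$.

With $\rho$ the identity, the point masses on a convex set form a model, and so do the Gaussians $N(x,I)$. Every convex family is also a model. To construct its kernel, cover $U$ by countably many simplices with vertices in $K$ and fix a distribution for each vertex. Then mix these according to the barycentric coordinates of $x$ in the first simplex containing it.

If $K$ is bounded and the weights are fixed, some components cannot occur in a mixture with a given mean. For example, three numbers in $[0,1]$ with mean $0.1$ cannot include $0.9$. The next definition accounts for this.

**Definition 4** *A pair $(r,y)\in U\times K$ is* compatible *if $(r-\alpha y)/(1-\alpha)\in U$ for some entry $\alpha$ of some $w\in W$. Let $\mathcal A$ be the set of compatible pairs.*

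For fixed $\alpha$ this condition defines a convex, relatively open subset of $U\times K$. The subset grows as $\alpha$ decreases, since the point in question is $r+\frac{\alpha}{1-\alpha}(r-y)$. Hence $\mathcal A$ is convex and relatively open. It contains $(r,r)$ for every $r\in U$, and each $y\in K$ is compatible with some report. Moreover,
$$\mathcal A=U\times K\quad\text{if $K$ is an affine space, or if the entries in $W$ have infimum }0.\tag{1}$$

In a model of point masses, $s[r](y)$ can be lowered at pairs outside the closure of $\mathcal A$ without changing any truthful expected score. No Bregman representation can therefore be forced at those pairs.

## 4. Linear properties on mixtures

Throughout this section $s$ has report set $U=\operatorname{relint}K$. Working in the affine hull of $K$, we may assume that $U$ is open in $\mathbb{R}^k$. Every nonempty relatively open subset of $K$ then has interior points.

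Our first lemma replaces differentiation. One component of the mixture moves the mean along a segment, and cancels from each comparison.

**Lemma 5** *Let $\alpha,\beta,\gamma>0$ sum to one, and let $s$ be proper on the mixtures $\alpha\mu+\beta\nu+\gamma\xi$ of members of $\mathcal M$. Given $r_0,r_1\in U$, put $h=r_1-r_0$, $\Phi=s[r_1]-s[r_0]$, and*
$$m(\mu,\nu)=\alpha\Gamma(\mu)+\beta\Gamma(\nu),\qquad T(\mu,\nu)=\alpha\Phi(\mu)+\beta\Phi(\nu).$$
*Suppose that $(r_i-m(\mu,\nu))/\gamma\in U$ for $i=0,1$, and that $m(\mu',\nu')=m(\mu,\nu)+h/N$ for a positive integer $N$. Then $T(\mu,\nu)\le T(\mu',\nu')$.*

**Proof** Let $x_j=r_0+jh/N$ and $\Delta_j=s[x_{j+1}]-s[x_j]$. For $0\le j<N$, convexity of $U$ gives $\xi_j\in\mathcal M$ with $\Gamma(\xi_j)=(x_j-m(\mu,\nu))/\gamma$. The mixtures
$$P_j=\alpha\mu+\beta\nu+\gamma\xi_j,\qquad P_j'=\alpha\mu'+\beta\nu'+\gamma\xi_j$$
satisfy $\Gamma(P_j)=x_j$ and $\Gamma(P_j')=x_{j+1}$. Properness gives $\Delta_j(P_j)\le0\le\Delta_j(P_j')$. Cancelling $\xi_j$,
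$$\alpha\Delta_j(\mu)+\beta\Delta_j(\nu)\le\alpha\Delta_j(\mu')+\beta\Delta_j(\nu').$$
Now sum over $j$. ■

The function $\Phi$ does not depend on $N$. This will let us send $N$ to infinity without assuming continuity.

**Lemma 6** *Let $s$ be proper on $\mathcal P(\mathcal M,W)$ and let $(r,y)\in\mathcal A$. There is $\delta>0$ such that, for all $r_0,r_1$ in the open ball $B(r,\delta)\subseteq U$, the difference $s[r_1](\mu)-s[r_0](\mu)$ is an affine function of $\Gamma(\mu)$ on $\{\mu\in\mathcal M:\Gamma(\mu)\in B(y,\delta)\}$.*

**Proof** Choose an entry $\alpha$ of a vector in $W$ with $z=(r-\alpha y)/(1-\alpha)\in U$. Divide the other entries into two nonempty groups, with sums $\beta$ and $\gamma$. Repeating components shows that $s$ is proper on mixtures with weights $(\alpha,\beta,\gamma)$.

Since $(r-\alpha y-\beta z)/\gamma=z$, we can choose $\epsilon>0$ and $0<\delta<\beta\epsilon/4$ so that $B(r,\delta)$ and $B(z,\epsilon)$ lie in $U$ and
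$$(x-\alpha u-\beta u')/\gamma\in U\quad\text{for all }x\in B(r,\delta),\ u\in B(y,\delta),\ u'\in B(z,\epsilon).$$
Put $O=K\cap B(y,\delta)$. Fix $r_0,r_1\in B(r,\delta)$ and use the notation of Lemma 5. Its condition involving $U$ holds whenever $\Gamma(\mu)\in O$ and $\Gamma(\nu)\in B(z,\epsilon)$. Also $|h|/\beta<\epsilon/2$.

We claim that if $\Gamma(\mu),\Gamma(\mu')\in O$ and $\Gamma(\nu),\Gamma(\nu')\in B(z,\epsilon/2)$, then
$$m(\mu,\nu)=m(\mu',\nu')\quad\Longrightarrow\quad T(\mu,\nu)=T(\mu',\nu').\tag{2}$$
Fix $u_0\in O\cap U$ and a positive integer $L$ such that $u_1=u_0+2h/(\alpha L)\in O\cap U$. For $n\ge1$ set $N=Ln$ and
$$\nu^+=\kappa_{\Gamma(\nu)+h/(\beta N)},\qquad \mu_i=\kappa_{u_0+2ih/(\alpha N)}\quad(0\le i\le n).$$
Since $m(\mu_{i+1},\nu)-m(\mu_i,\nu^+)=h/N$, Lemma 5 gives
$$\beta\big(\Phi(\nu^+)-\Phi(\nu)\big)\le\alpha\big(\Phi(\mu_{i+1})-\Phi(\mu_i)\big).$$
Averaging over $0\le i<n$ bounds the left side by $c/n$, where $c=\alpha(\Phi(\kappa_{u_1})-\Phi(\kappa_{u_0}))$ does not depend on $n$. We also have $m(\mu,\nu^+)-m(\mu',\nu')=h/N$. A second use of Lemma 5 yields
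$$T(\mu',\nu')\le T(\mu,\nu^+)\le T(\mu,\nu)+c/n.$$
Letting $n\to\infty$ and then exchanging the two pairs proves (2).

Taking $\nu=\nu'=\kappa_z$ in (2) shows that $\Phi(\mu)=\psi(\Gamma(\mu))$ for some function $\psi$ on $O$. For $x,x'\in O$ we have $|\alpha(x'-x)/\beta|<\epsilon/2$, so (2) also gives
$$\alpha\big(\psi(x')-\psi(x)\big)=\beta\big(\Phi(\kappa_{z+\alpha(x'-x)/\beta})-\Phi(\kappa_z)\big).$$
The right side depends only on $x'-x$. Comparing the two halves of a segment, we obtain
$$\psi\big(\tfrac{x+x'}2\big)=\tfrac12\psi(x)+\tfrac12\psi(x')\qquad(x,x'\in O).\tag{3}$$

On the open convex set $O\cap U$, the function $\psi(x)=\Phi(\kappa_x)$ is Borel. By Sierpiński's theorem, a measurable midpoint-convex function on an open convex set is continuous (Kuczma, 2009, Chapter 9). Thus (3) makes $\psi$ affine there. For any other $x\in O$, choose $x'\in O\cap U$. Their midpoint lies in $O\cap U$, so (3) extends the affine formula to $x$. ■

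It remains to assemble these local statements.

**Theorem 7** *Let $s$ be proper on $\mathcal P(\mathcal M,W)$. There are a convex function $f:U\to\mathbb{R}$, subgradients $df_r$, and a function $G:\mathcal M\to\mathbb{R}$ such that*
$$s[r](\mu)=f(r)+df_r\cdot(\Gamma(\mu)-r)+G(\mu)$$
*whenever $\mu\in\mathcal M$ and $(r,\Gamma(\mu))\in\mathcal A$.*

**Proof** Let $C_r=\{y:(r,y)\in\mathcal A\}$. If $y\in C_r\cap C_{r'}$, then $[r,r']\times\{y\}\subseteq\mathcal A$. By compactness, we can divide $[r,r']$ into finitely many pieces, each inside a ball supplied by Lemma 6. Summing over the pieces shows that $s[r'](\mu)-s[r](\mu)$ is affine in $\Gamma(\mu)$ for $\Gamma(\mu)$ near $y$.

The set $C_r\cap C_{r'}$ is connected, and an affine function is determined by its values on a nonempty relatively open subset of $K$. So whenever this intersection is nonempty, there is a unique affine function $A_{r,r'}$ with
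$$s[r'](\mu)-s[r](\mu)=A_{r,r'}(\Gamma(\mu))\qquad\text{for }\Gamma(\mu)\in C_r\cap C_{r'}.$$
Moreover, $A_{r,r'}+A_{r',r''}=A_{r,r''}$ whenever $C_r\cap C_{r'}\cap C_{r''}\ne\emptyset$.

We next find affine functions $A_r$ with $A_{r,r'}=A_{r'}-A_r$, by a standard gluing argument. The open convex sets $V_r=C_r\cap U$ cover $U$, and two of them meet exactly when the corresponding sets $C_r$ do. Take a smooth, locally finite partition of unity $(\chi_j)$ on $U$, with $\chi_j$ supported in $V_{r_j}$. Define
$$u_r(x)=\sum_j\chi_j(x)A_{r_j,r}\qquad(x\in V_r),$$
omitting indices for which $V_{r_j}$ misses $V_r$. This is a smooth map into the finite-dimensional space of affine functions. On $V_r\cap V_{r'}$, the difference $u_{r'}-u_r$ is the constant element $A_{r,r'}$ of that space. The differentials $du_r$ therefore define a closed one-form on $U$. As $U$ is convex, this form equals $du$ for some $u$. Let $A_r$ be the constant value of $u_r-u$ on $V_r$. Then $A_{r,r'}=A_{r'}-A_r$, so
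$$G(\mu)=s[r](\mu)-A_r(\Gamma(\mu))$$
is the same for every $r$ compatible with $\Gamma(\mu)$.

Finally, put $f(r)=A_r(r)$. Given $r\ne r'$ in $U$, subdivide $[r,r']$ by $x_0=r,\dots,x_N=r'$ so finely that consecutive points are compatible in both orders. This is possible because $\mathcal A$ is a neighborhood of the diagonal of $U$. Properness at $\kappa_{x_j}$ and $\kappa_{x_{j+1}}$ says that the affine function $A_{x_{j+1}}-A_{x_j}$ is nonpositive at $x_j$ and nonnegative at $x_{j+1}$. It is therefore nonnegative at $r'$. Summing gives $A_r(r')\le f(r')$. Hence $f=\sup_r A_r$ is convex on $U$, and the slope $df_r$ of $A_r$ is a subgradient at $r$. ■

When all pairs are compatible, we obtain a full characterization.

**Theorem 8** *Suppose that $K$ is an affine space, or that the entries in $W$ have infimum $0$. The following are equivalent.*

1. *The rule $s$ is proper on $\mathcal P(\mathcal M,W)$.*
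2. *There are a convex $f$, subgradients $df_r$, and an $\mathcal M$-integrable $g:\Omega\to\mathbb{R}$ such that*
$$s[r](\mu)=f(r)+df_r\cdot(\Gamma(\mu)-r)+\int g\,d\mu\qquad(r\in U,\ \mu\in\mathcal M).\tag{4}$$
3. *The rule $s$ is proper on the convex hull of $\mathcal M$.*

*On either family, $s$ is strictly proper exactly when $f$ is strictly convex. If $\mathcal M$ contains all point masses, (4) says that $s$ is equivalent to a Bregman score.*

**Proof** Assume the first statement. By (1), Theorem 7 applies to all pairs, and we may take $g=s[r_0]-A_{r_0}\circ\rho$ for any fixed $r_0\in U$. This gives (4).

Equation (4) extends to mixtures by linearity. If $\Gamma(P)=x\in U$, it gives
$$s[x](P)-s[r](P)=f(x)-f(r)-df_r\cdot(x-r).$$
This is nonnegative, and it is positive for all $x\ne r$ exactly when $f$ is strictly convex. The third statement implies the first by inclusion. ■

If $\mathcal M$ is convex, then $\mathcal P(\mathcal M,W)=\mathcal M$ for every $W$. Taking $W$ to contain all positive triples recovers the finite-dimensional characterization on convex families. At the other extreme, take the point masses on $\mathbb{R}^k$ and $W=\{(\frac13,\frac13,\frac13)\}$. Then the sole hypothesis is that $(y_1+y_2+y_3)/3$ always maximizes $\sum_{i=1}^3s[r](y_i)$.

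## 5. Linear properties on location classes

We turn to families on which other scores can be proper. In this section $\Omega=U=\mathbb{R}^k$ and $\rho$ is the identity.

**Definition 9** *A* location class *is a translation-invariant family $\mathcal P$ of compactly supported distributions which, for some fixed $p\in(0,1)$, contains $p\delta_y+(1-p)\delta_{y'}$ for all $y,y'$. Write $X\in\mathcal P_0$ if $X$ has mean zero and its law is in $\mathcal P$. The* residual cone *$\mathcal C(\mathcal P)$ consists of the convex functions $q:\mathbb{R}^k\to\mathbb{R}$ with $q(0)=0$ and*
$$\mathbb{E}\,q(X-d)\ge\mathbb{E}\,q(X)\qquad(X\in\mathcal P_0,\ d\in\mathbb{R}^k).$$

The cone thus describes the convex proper losses of the special form $q(y-r)$. It contains all positive semidefinite quadratic forms. Its members are nonnegative, as one sees by taking $X=0$. We shall show that it determines all continuous proper scores, although these need be neither concave nor translation invariant.

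Derivatives below are taken in the sense of generalized functions, and a *test function* is smooth and compactly supported. For a score that is locally bounded and jointly Borel in $(r,y)$, put
$$\sigma(x,v)=s[x](x+v),\qquad H=\nabla_x\sigma-\nabla_v\sigma.$$
Thus $H$ is the gradient of the score in the report, written as a function of the report and the residual. For a test function $\varphi$ on $\mathbb{R}^k$, set
$$a_\varphi(v)=\int\varphi(x)\sigma(x,v)\,dx,\qquad b_\varphi(v)=-\int\nabla\varphi(x)\sigma(x,v)\,dx.$$
Testing $H$ against $\varphi$ in its first variable gives $H_\varphi=b_\varphi-\nabla a_\varphi$.

**Definition 10** *A* $\mathcal P$-field *is a family $(Q_v)_{v\in\mathbb{R}^k}$ of nonnegative Radon measures on $\mathbb{R}^k$ such that $Q_\varphi:v\mapsto\int\varphi\,dQ_v$ belongs to $\mathcal C(\mathcal P)$ for each test function $\varphi\ge0$. It* generates *$s$ if $H_\varphi=\nabla Q_\varphi$ for all test functions $\varphi$.*

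Writing $Q(x,v)$ for the generalized function $Q_v(dx)\,dv$, this condition reads
$$\nabla_r\,s[r](y)=(\nabla_vQ)(r,y-r).$$
A field selects a convex loss of the residual at each report. For a Bregman score the selection is the quadratic form $Q(x,v)=\frac12v^\top\nabla^2f(x)v$.

Two-point distributions of a single weight already yield a convex potential. We use the facts that a curl-free generalized vector field on $\mathbb{R}^k$ is a gradient, and that a generalized function with positive semidefinite Hessian is given by a convex function (see Dudley, 1977, for the latter).

**Lemma 11** *Let $s$ be locally bounded, Borel, and proper on a location class. For every test function $\varphi$, the functions $a_\varphi$ and $b_\varphi$ are continuous, and there is a unique continuous $Q_\varphi$ with $Q_\varphi(0)=0$ and $\nabla Q_\varphi=H_\varphi$. It is linear in $\varphi$, and convex in $v$ when $\varphi\ge0$.*

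**Proof** Let $\bar p=1-p$ and $\lambda=-p/\bar p$. The distribution $p\delta_{x+v}+\bar p\delta_{x+\lambda v}$ has mean $x$, so
$$p\,\sigma(x+d,v-d)+\bar p\,\sigma(x+d,\lambda v-d)$$
is maximized at $d=0$. Integrate this expression against a nonnegative test function of $(x,v)$. The result is smooth in $d$, since a change of variables moves $d$ onto the test function. Its gradient vanishes at zero, which gives
$$H(x,\lambda v)=\lambda H(x,v).\tag{5}$$
Its Hessian at zero shows that $pS(x,v)+\bar pS(x,\lambda v)$ is symmetric and negative semidefinite, where $S=D_xH-D_vH$ and $D$ denotes the Jacobian.

Differentiating (5) gives $(D_xH)(x,\lambda v)=\lambda D_xH(x,v)$ and $(D_vH)(x,\lambda v)=D_vH(x,v)$. Since $p+\bar p\lambda=0$,
$$pS(x,v)+\bar pS(x,\lambda v)=-D_vH(x,v).$$
Hence $D_vH$ is symmetric and positive semidefinite. For $\varphi\ge0$, it follows that $H_\varphi$ is the gradient of a convex function $Q_\varphi$, which we normalize to vanish at zero. Every test function is a difference of nonnegative ones. This gives existence in general, and the normalization gives uniqueness and linearity.

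For continuity, take $\varphi\ge0$. The gradient $\nabla a_\varphi=b_\varphi-\nabla Q_\varphi$ is locally bounded. Thus $a_\varphi=\tilde a+e$, where $\tilde a$ is locally Lipschitz and $e=0$ almost everywhere. Comparing the report $x$ with the truthful report $x+d$ gives
$$p\,\sigma(x,v+d)+\bar p\,\sigma(x,\lambda v+d)\le p\,\sigma(x+d,v)+\bar p\,\sigma(x+d,\lambda v).$$
Integrate against $\varphi(x)$ and subtract the terms in $\tilde a$. As $d\to0$, locally uniformly in $v$, we get
$$p\,e(v+d)+\bar p\,e(\lambda v+d)\le p\,e(v)+\bar p\,e(\lambda v)+O(|d|).\tag{6}$$

Fix $u$ and put $v=u-d$. For almost every $d$, all the values of $e$ in (6) other than the first vanish. Letting $d\to0$ gives $e(u)\le0$. Next put $v=u$. The left side vanishes for almost every $d$, so $pe(u)+\bar pe(\lambda u)\ge0$. As $e\le0$ everywhere, we conclude that $e(u)=0$.

By linearity every $a_\varphi$ is continuous. So is every $b_\varphi$, whose coordinates are the functions $-a_{\partial_i\varphi}$. ■

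The next lemma says that, to first order, a change of report affects the averaged score exactly as it affects the residual loss selected at the current report.

**Lemma 12** *Let $s$ be locally bounded and Borel. Suppose that for all test functions $\varphi$, the function $a_\varphi$ is continuous and $H_\varphi=\nabla Q_\varphi$ with $Q_\varphi$ continuous. Fix a bounded random vector $X$, a vector $d$, and a test function $\varphi$. Put $\varphi_t=\varphi(\cdot-td)$ and*
$$I(t)=\int\varphi(x)\,\mathbb{E}\,s[x+td](x+X)\,dx.$$
*Then $I$ is continuous, and for each $t$, as $\epsilon\to0$,*
$$I(t+\epsilon)-I(t)=-\mathbb{E}\big[Q_{\varphi_t}(X-(t+\epsilon)d)-Q_{\varphi_t}(X-td)\big]+o(\epsilon).\tag{7}$$

**Proof** By Fubini's theorem, $I(t)=\mathbb{E}\,a_{\varphi_t}(Y)$ with $Y=X-td$. Taylor expansion of $\varphi$ gives
$$a_{\varphi_{t+\epsilon}}=a_{\varphi_t}+\epsilon\,d\cdot b_{\varphi_t}+O(\epsilon^2)$$
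uniformly on compact sets. The continuous function $F=a_{\varphi_t}+Q_{\varphi_t}$ has the continuous weak gradient $b_{\varphi_t}$, so it is $C^1$. Therefore $a_{\varphi_{t+\epsilon}}(Y-\epsilon d)-a_{\varphi_t}(Y)$ equals
$$\big[F(Y-\epsilon d)-F(Y)+\epsilon\,d\cdot\nabla F(Y-\epsilon d)\big]-\big[Q_{\varphi_t}(Y-\epsilon d)-Q_{\varphi_t}(Y)\big]+O(\epsilon^2).$$
The first bracket is $o(\epsilon)$ uniformly, because $Y$ is bounded. Taking expectations proves (7), which also implies continuity. ■

Under the same hypotheses, integrating $\nabla(a_\varphi+Q_\varphi)=b_\varphi$ recovers the normalized potential from the score:
$$Q_\varphi(v)=a_\varphi(0)-a_\varphi(v)+\int_0^1v\cdot b_\varphi(tv)\,dt.\tag{8}$$

**Theorem 13** *Let $\mathcal P$ be a location class. Every locally bounded Borel score that is proper on $\mathcal P$ is generated by a unique $\mathcal P$-field. A continuous score is proper on $\mathcal P$ if and only if it is generated by a $\mathcal P$-field.*

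**Proof** Let $s$ be proper, and take $Q_\varphi$ from Lemma 11. For $\varphi\ge0$, $X\in\mathcal P_0$ and $d\in\mathbb{R}^k$, properness gives $I(\epsilon)\le I(0)$. By (7), the convex function $\epsilon\mapsto\mathbb{E}\,Q_\varphi(X-\epsilon d)$ has a nonnegative right derivative at zero. Its value at $1$ is therefore at least its value at $0$, so $Q_\varphi\in\mathcal C(\mathcal P)$. In particular, for each $v$ the linear functional $\varphi\mapsto Q_\varphi(v)$ is positive. It is thus integration against a unique nonnegative Radon measure $Q_v$, and these measures form the required field.

Conversely, let a $\mathcal P$-field generate a continuous $s$. Then Lemma 12 applies. For $\varphi\ge0$ and $X\in\mathcal P_0$, the function $\tau\mapsto\mathbb{E}\,Q_{\varphi_t}(X-\tau d)$ is convex and minimized at zero, hence nondecreasing on $[0,\infty)$. By (7), the upper right Dini derivative of $I$ is nonpositive at every $t\ge0$. Since $I$ is continuous, $I(1)\le I(0)$. Letting $\varphi$ concentrate at $x$ yields
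$$\mathbb{E}\,s[x+d](x+X)\le\mathbb{E}\,s[x](x+X).$$
Every member of $\mathcal P$ is the law of some $x+X$, so $s$ is proper. ■

The scores can also be constructed explicitly. Call a function $Q(x,v)$ a *$\mathcal P$-generator* if $Q$ and $\nabla_xQ$ are continuous, $Q(x,\cdot)\in\mathcal C(\mathcal P)$ for every $x$, and
$$\partial_{x_i}\partial_{v_j}Q=\partial_{x_j}\partial_{v_i}Q\qquad(1\le i,j\le k)\tag{9}$$
in the weak sense. With $v=y-r$, define
$$D_Q(y,r)=Q(r,v)+\int_0^1v\cdot\nabla_xQ(y-tv,tv)\,dt.$$
For smooth $f$ and $Q(x,v)=\frac12v^\top\nabla^2f(x)v$, integration by parts shows that this is the Bregman divergence of $f$.

**Proposition 14** *Every field that generates a score satisfies (9). If $Q$ is a $\mathcal P$-generator and $g$ is continuous, then $g(y)-D_Q(y,r)$ is generated by $Q$ and is proper on $\mathcal P$. The continuous proper scores on $\mathcal P$ are exactly the locally uniform limits of scores of this form.*

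**Proof** The matrix $S=D_xH-D_vH$ is the Hessian of the score in the report, so it is symmetric. If $H=\nabla_vQ$, then $D_vH$ is symmetric too. Hence $D_xH$ is symmetric, which is (9).

Let $Q$ be a generator, and mollify it in both variables to obtain $Q^\epsilon$. By (9), the vector field $r\mapsto\nabla_vQ^\epsilon(r,y-r)$ has a symmetric Jacobian. It is therefore the gradient of its line integral from $y$ to $r$, which is
$$-\int_0^1v\cdot\nabla_vQ^\epsilon(y-tv,tv)\,dt=Q^\epsilon(y,0)-D_{Q^\epsilon}(y,r).$$
Both $Q^\epsilon$ and $\nabla_xQ^\epsilon$ converge locally uniformly. Passing to the limit shows that $Q$ generates $-D_Q$, and Theorem 13 gives properness. Locally uniform limits preserve properness, because members of $\mathcal P$ have compact support.

Finally, let $s$ be continuous and proper, with field $(Q_v)$. For a nonnegative mollifier $\eta_\epsilon$, the score
$$s_\epsilon[r](y)=\int\eta_\epsilon(z)\,s[r-z](y-z)\,dz$$
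is generated by $R_\epsilon(x,v)=Q_{\eta_\epsilon(x-\cdot)}(v)$. By (8), $R_\epsilon$ and $\nabla_xR_\epsilon$ are continuous. Each $R_\epsilon(x,\cdot)$ lies in $\mathcal C(\mathcal P)$, and (9) holds by the first paragraph, so $R_\epsilon$ is a generator. The continuous function $s_\epsilon+D_{R_\epsilon}$ has zero gradient in $r$ and thus depends only on $y$. Since $s_\epsilon\to s$ locally uniformly, the proof is complete. ■

We can now say exactly when the Bregman characterization holds on a location class.

**Theorem 15** *Let $\mathcal P$ be a location class. Every continuous score that is proper on $\mathcal P$ is equivalent to a Bregman score if and only if $\mathcal C(\mathcal P)$ contains only quadratic forms. When this fails, there is a strictly proper counterexample.*

**Proof** If the cone contains only quadratic forms, every $\mathcal P$-field is also a field for the class of all compactly supported distributions. By Theorem 13, a continuous score proper on $\mathcal P$ is proper on that class. Theorem 8, applied to point masses, makes it equivalent to a Bregman score.

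Conversely, let $q\in\mathcal C(\mathcal P)$. The score $-q(y-r)-|y-r|^2$ is strictly proper on $\mathcal P$. If it is equivalent to a Bregman score, then $q(y-r)-q(y)$ is affine in $y$ for every $r$. The weak Hessian of $q$ is then translation invariant, hence constant. Since $q\ge0=q(0)$, it follows that $q$ is a quadratic form. ■

The residual cone is often easy to compute.

**Proposition 16** *Among convex functions $q$ with $q(0)=0$, the residual cones of the following classes are as stated.*

1. *For the distributions $p\delta_y+(1-p)\delta_{y'}$ with $p$ in a nonempty set $J\subseteq(0,1)$, the condition is $q(\lambda_pv)=\lambda_p^2q(v)$ for all $v$ and all $p\in J$, where $\lambda_p=-p/(1-p)$.*
2. *For the compactly supported, centrally symmetric distributions, the condition is that $q$ be even.*
3. *For the compactly supported distributions on $\mathbb{R}$ whose mean is also a median, the condition is $q(v)=av^2+b|v|$ with $a,b\ge0$.*

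**Proof** In the first case, fix $p\in J$. For almost every $v$, the function $q$ is differentiable at $v$ and $\lambda_pv$. At such $v$, the convex function $pq(v-d)+(1-p)q(\lambda_pv-d)$ is minimized at $d=0$ exactly when $\nabla q(\lambda_pv)=\lambda_p\nabla q(v)$. This holds almost everywhere exactly when the locally Lipschitz function $q(\lambda_pv)-\lambda_p^2q(v)$ is constant, and hence zero. Continuity extends minimality from almost every $v$ to every $v$.

The second case follows from $J=\{\frac12\}$, since a centered symmetric distribution is a mixture of the distributions $\frac12(\delta_v+\delta_{-v})$.

In the third case, the stated functions clearly belong to the cone. Conversely, let $q$ belong to it, and let $E$ be the set of nonzero points at which $q$ is differentiable. Any finitely supported nonnegative measure on $E$ that annihilates $v$ and $\operatorname{sign}v$ also annihilates $q'$, by the first-order condition. The same holds for signed measures. Indeed, the vectors $(v,\operatorname{sign}v)$, $v\in E$, positively span $\mathbb{R}^2$, so we can add one nonnegative measure to both the positive and negative parts to cancel their common moments. By linear algebra, $q'(v)=2av+b\operatorname{sign}v$ on $E$. Integration gives the formula, and convexity gives $a,b\ge0$. ■

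Part 2, with Theorem 13 and Proposition 14, describes all continuous proper scores for a center of symmetry in any dimension. On the line, (9) is vacuous. One may, for example, let $Q(x,\cdot)$ be a Huber loss with an arbitrary positive $C^1$ threshold $c(x)$.

In part 3 every field has the form $Q_v=\frac12v^2\nu_1+|v|\nu_2$ with nonnegative Radon measures $\nu_1,\nu_2$. Choose a convex $f$ and a nondecreasing $M$ with $f''=\nu_1$ and $M'=\nu_2$. Comparing derivatives in $r$ shows that every locally bounded Borel proper score on this class agrees almost everywhere with
$$f(r)+df_r\,(y-r)-|M(y)-M(r)|+g(y).$$
Thus knowing that the mean is a median permits only sums of a Bregman score and a score for the median.

Part 1 shows that three components cannot be replaced by two in Theorem 8. This is so for every single pair of weights, in every dimension.

**Corollary 17** *The two-point distributions with weights in $J$ force every continuous proper score to be equivalent to a Bregman score if and only if $k=1$ and the numbers $\log|\lambda_p|$, $p\in J$, generate a dense subgroup of $\mathbb{R}$.*

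**Proof** We apply Theorem 15. For $k\ge2$, the cone contains the nonquadratic function $\|v\|_1^2$.

Let $k=1$. If the subgroup is not dense, there is $\tau\ne0$ with $\tau\log|\lambda_p|\in2\pi\mathbb Z$ for all $p\in J$. Put $q(0)=0$ and
$$q(v)=v^2\big(1+\epsilon\cos(\tau\log|v|)\big).$$
This function is $C^1$, and $q''=2+O(\epsilon)$ uniformly on $v\ne0$. For small $\epsilon>0$ it is a nonquadratic member of the cone.

If the subgroup is dense, any $q$ in the cone satisfies $q(tv)=t^2q(v)$ for $t$ in the group generated by the $\lambda_p^2$. By continuity this holds for all $t>0$. The relation for one negative $\lambda_p$ then gives $q(-1)=q(1)$, so $q$ is quadratic. ■

## 6. Likelihoods, Parametric Models, and Prediction Markets

We end with four consequences of Theorem 8, none of which assumes regularity in the report. The first is Poincaré's characterization of exponential families for a single sample size. The last concerns the learning mechanisms of Abernethy and Frongillo (2011, 2012), which pay a participant for improving a posted hypothesis on test data.

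**Corollary 18**

1. *Let $(p_r)_{r\in\mathbb{R}^k}$ be positive, finite, measurable densities on $\mathbb{R}^k$ with respect to a common measure. Suppose that for one $n\ge3$, the sample mean maximizes the likelihood of every sample of size $n$. Then $p_r(y)=h(y)\exp(\theta_r\cdot y-c_r)$ for some function $h$, vectors $\theta_r$ and constants $c_r$.*
2. *Let $s$ be proper for the mean on the equal-weight mixtures of three Gaussians with identity covariance. Then there are a Bregman score $s'$ and a function $g$ such that, for every $r$, $s[r]=s'[r]+g$ almost everywhere.*
3. *Let $s$ be proper for $(\mathbb{E}Y,\mathbb{E}YY^\top)$ on the distributions on $\mathbb{R}^d$ with at most $3(d+1)$ atoms. Then $s$ is equivalent to a Bregman score on the relative interior of the range.*
4. *Fix $n\ge3$. Suppose that a mechanism with test set $y_1,\dots,y_n\in\mathbb{R}^k$ pays $\frac1n\sum_i(s[r'](y_i)-s[r](y_i))$ for an update $r\mapsto r'$ in $\mathbb{R}^k$, and that for every test set it is optimal to post the mean $\bar y$. Then there are a convex cost function $C$ and share vectors $\theta_r$ for which the payment is*
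$$(\theta_{r'}-\theta_r)\cdot\bar y-\big(C(\theta_{r'})-C(\theta_r)\big).$$

**Proof** For part 1, apply Theorem 8 to $s[r]=\log p_r$, with point masses and uniform weights.

For part 2, use the model $\{N(x,I)\}$. By (4), $s[r]-s'[r]-g$ has integral zero under every $N(x,I)$. It vanishes almost everywhere by uniqueness of the Laplace transform.

For part 3, let $\mathcal M$ consist of the distributions with at most $d+1$ atoms, and let $W$ contain all positive triples. Choose points $e_0,\dots,e_d$ whose uniform distribution has mean zero and identity covariance. The uniform distribution on the points $m+V^{1/2}e_i$ has mean $m$ and covariance $V$. So $\mathcal M$ attains the whole convex range of the property, through a measurable kernel, and Theorem 8 applies.

For part 4, use point masses and uniform weights again. Take $\theta_r=df_r$ and let $C$ be the convex conjugate of $f$. Then $C(\theta_r)=\theta_r\cdot r-f(r)$, so (4) becomes $s[r](y)=\theta_r\cdot y-C(\theta_r)+g(y)$. ■

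## References

J. D. Abernethy and R. M. Frongillo. A collaborative mechanism for crowdsourcing prediction problems. *NIPS*, 2600–2608, 2011.

J. D. Abernethy and R. M. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 27.1–27.13, 2012.

A. Archer and R. Kleinberg. Truthful germs are contagious: a local-to-global characterization of truthfulness. *Games and Economic Behavior*, 86:340–366, 2014.

A. Azzalini and M. G. Genton. On Gauss's characterization of the normal distribution. *Bernoulli*, 13:169–174, 2007.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51:2664–2669, 2005.

L. Bondesson. A generalization of Poincaré's characterization of exponential families. *Journal of Statistical Planning and Inference*, 63:147–155, 1997.

L. L. Campbell. Equivalence of Gauss's principle and minimum discrimination information estimation of probabilities. *Annals of Mathematical Statistics*, 41:1011–1015, 1970.

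T. Dimitriadis, T. Fissler, and J. Ziegel. Characterizing M-estimators. *Biometrika*, 111:339–346, 2024.

R. M. Dudley. On second derivatives of convex functions. *Mathematica Scandinavica*, 41:159–174, 1977.

M. Duerinckx, C. Ley, and Y. Swan. Maximum likelihood characterization of distributions. *Bernoulli*, 20:775–802, 2014.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44:1680–1707, 2016.

R. Frongillo and I. A. Kash. Vector-valued property elicitation. *COLT*, 710–727, 2015.

R. Frongillo and I. A. Kash. General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 130:636–662, 2021.

T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106:746–762, 2011.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

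F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 4:300–322, 1938.

M. Kuczma. *An Introduction to the Theory of Functional Equations and Inequalities*. Second edition, Birkhäuser, 2009.

A. V. Pogorelov. *Hilbert's Fourth Problem*. Winston, 1979.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16:191–200, 1987.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

Z. Shen. Riemann–Finsler geometry with applications to information geometry. *Chinese Annals of Mathematics, Series B*, 27:73–94, 2006.

W. Stadje. ML characterization of the multivariate normal distribution. *Journal of Multivariate Analysis*, 46:131–138, 1993.

H. Teicher. Maximum likelihood characterization of distributions. *Annals of Mathematical Statistics*, 32:1214–1222, 1961.
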